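# Block Diagonal Plus Taylor: A Simple Proof of the Pixelated Butterfly Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention matrices of clustered inputs are close to a flat block butterfly matrix plus a low-rank matrix, and far from matrices that are only sparse or only low-rank. This separation is the theoretical case for Pixelated Butterfly. Its published proof is a sketch that defers to an earlier paper. We give a direct proof of about one page. One parameter controls both the error and the rank of a Taylor approximation, and the two lower bounds follow by counting dimensions and counting signs. The proof needs weaker assumptions on the dimension and the noise, and it bounds the error in every entry. The low-rank claim, in its strongest reading, is false for extremely tight clusters. We determine exactly when it holds.

## 1 Introduction

Sparsity and low rank are two standard ways to make a large matrix cheap. Pixelated Butterfly (Dao et al., 2022) combines them by adding a low-rank term to a matrix with a fixed sparsity pattern. The main theorem about this combination is Theorem B.1 of that paper, stated informally as Theorem 4.5. It says that, on a random clustered input, the sum approximates the attention matrix while neither summand can do so alone. Its proof refers to the analysis of Scatterbrain (Chen et al., 2021).

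A direct proof faces two challenges. First, the scores between different clusters need not be bounded. A polynomial approximating the exponential must therefore have growing degree, while the resulting rank must stay $n^{o(1)}$ in every admissible dimension. Second, the low-rank lower bound concerns ranks as large as $0.99n$. One large eigenvalue per cluster is then not enough, and we need the smallest eigenvalue of a block whose tokens are nearly parallel.

We handle each challenge with one short calculation.

- **One parameter for the upper bound.** We bound the Taylor tail and the number of monomials by powers of the same number $s=(d/\log n)^{1/4}$. The degree cancels out and never has to be estimated. There are no cases, and the exponents $3/2$ and $1/4$ in the original hypotheses play no role.
- **One identity for the lower bound.** After a diagonal rescaling, each block is the entrywise exponential of a scaled Gram matrix of the noise. It therefore dominates that matrix, which is close to a multiple of the identity.

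Beyond elementary facts, the proof uses only a chi-square tail bound and the Schur product theorem. It is given in full in Appendix A.

The original statement needs one correction. Without noise, tokens in the same cluster coincide, so the attention matrix has rank at most $n/2$ whenever clusters have two or more tokens. The low-rank claim thus cannot hold for all ranks up to $0.99n$ and all noise levels. A separate argument in Appendix B finds the exact condition, so the claim is proved in every case in which it is true.

## 2 Problem Setting

**Notation:** Logarithms are natural and $\exp$ acts entrywise. We write $\|R\|_0$ for the number of nonzero entries of $R$, $\succeq$ for the positive semidefinite order, and $x_+=\max(x,0)$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

**Process 1.** Divide $\{1,\dots,n\}$ into $C$ consecutive clusters of size $b$, where $C=\Omega(n)$, so that $b=O(1)$. Draw $c_1,\dots,c_C,g_1,\dots,g_n\in\mathbb R^d$ with independent centered Gaussian coordinates of standard deviation $1/\sqrt d$. For $u$ in cluster $i$, let $z_u=c_i+\Delta g_u$. Set
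$$A_{uv}=\langle z_u,z_v\rangle,\qquad M=\exp(\beta A).$$

Dao et al. write the distribution of the centers as $\mathcal N(0,I_d/\sqrt d)$. The second argument is a standard deviation: Chen et al. (2021, Section 3.2), who introduced the process, place the tokens near the unit sphere. Read as a covariance, it would make the theorem false (Appendix B.2).

**The separation theorem:** Dao et al. fix $\epsilon\in(0,1)$ and assume
$$d=\Omega(\log^{3/2}n),\qquad \Delta=O(\log^{-1/4}n),\qquad (1-\Delta^2)\log n\le\beta\le O(\log n).$$
They make three claims, which we understand to hold w.h.p.

- **(S1)** Some flat block butterfly + low-rank matrix $R$ with $n^{1+o(1)}$ parameters has $\|M-R\|_F\le\epsilon n$.
- **(S2)** Every $R$ with $n-\operatorname{rank}R=\Omega(n)$ has $\|M-R\|_F=\Omega(n)$.
- **(S3)** Every $R$ with $\|R\|_0=o(n^2)$ has $\|M-R\|_F=\Omega(n)$.

For large $n$ their assumptions imply the following, which are all that we use:
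$$d/\log n\to\infty,\qquad 0\le\Delta\le1,\qquad (1-o(1))\log n\le\beta\le O(\log n).\tag{1}$$

## 3 Flat Block Butterfly + Low-rank Approximation

### 3.1 Flat Block Butterfly Matrices

We need only the smallest case of the definition in Dao et al. (2022, Section 3). As there, the number $C$ of blocks is a power of two.

**Definition 3.1.** A *flat block butterfly matrix* with block size $b$ and maximum stride $2$ is a matrix $I+\lambda\mathbf B_2$, where $\mathbf B_2$ is block diagonal with arbitrary $2b\times2b$ blocks.

Such a matrix has $O(n)$ parameters. Every block diagonal matrix $S$ with $b\times b$ blocks has this form, with $\lambda=1$ and $\mathbf B_2=S-I$.

### 3.2 The Construction

Put
$$s=(d/\log n)^{1/4},\qquad h=20\beta/s^2.$$
By (1), $s\to\infty$ and $e^{sh}=n^{O(1/s)}=n^{o(1)}$. We take $n$ large enough that $s\ge2$. The number $h$ will bound the scores $|\beta A_{uv}|$ between clusters. The construction has three steps.

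1. **Degree.** Let $k\ge0$ be the integer with
$$s^k\le e^{sh}/\epsilon<s^{k+1}.\tag{2}$$
2. **Low-rank part.** Let $L_{uv}=\sum_{j=0}^k(\beta A_{uv})^j/j!$.
3. **Butterfly part.** Let $S$ equal $M-L$ within clusters and $0$ elsewhere.

## 4 Theoretical Analysis

We state the results here and prove them in the appendices.

### 4.1 Expressiveness of Flat Block Butterfly + Low-rank

**Theorem 4.1.** *Assume (1) and fix $\epsilon,\eta,\delta\in(0,1)$. W.h.p. the following hold, simultaneously for all $R\in\mathbb R^{n\times n}$.*

1. **Flat butterfly + low-rank:** *$\operatorname{rank}L\le n^{o(1)}$, and every entry of $M-(S+L)$ has absolute value at most $\epsilon$.*
2. **Low-rank:** *$\|M-R\|_F\ge n$ if either*
   - *(a) $\operatorname{rank}R\le(1-\eta)n/b$, or*
   - *(b) $\operatorname{rank}R\le(1-\eta)n$ and $\Delta^2e^\beta\ge n^{1/2+\delta}$.*
3. **Sparse:** *$\|M-R\|_F^2\ge n^2/3-\|R\|_0$.*

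Part 1 gives (S1), since $S+L$ has $O(n)+2n\operatorname{rank}L$ parameters. Part 3 gives (S3). Part 2(a) gives (S2) for every $\Delta$, provided that the constant in $n-\operatorname{rank}R=\Omega(n)$ exceeds $1-1/b$. For $b=1$ this is no restriction. Part 2(b) gives (S2) with an arbitrary constant whenever $\Delta\ge n^{-1/4+\delta}$, and in particular when $\Delta$ has order $\log^{-1/4}n$.

### 4.2 The Exact Range of the Low-rank Bound

It remains to consider (S2) with an arbitrary constant when $b\ge2$ and the noise is polynomially small. Say that (S2) holds *in the strong sense* if for every $\eta\in(0,1)$ there is $\kappa>0$ such that, w.h.p., every $R$ of rank at most $(1-\eta)n$ has $\|M-R\|_F\ge\kappa n$.

**Theorem 4.2.** *Assume (1) and $b\ge2$. Then (S2) holds in the strong sense if and only if, for every fixed $K>0$,*
$$t_K:=\beta\Delta^2e^{\beta(1-K/\sqrt d)}=\Omega(\sqrt n).$$

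For example, at $\beta=\log n$ the threshold is $\Delta=n^{-1/4+o(1)}$. Theorem 4.1 does not depend on this result.

## 5 Related Work

**Sparse + Low-rank Attention.** The process and the separation are due to Chen et al. (2021, Theorem 1 and Appendix D.2). So is the idea of letting the sparse part correct the low-rank part on its support. Dao et al. (2022) observed that clusters of equal size put the sparse part inside the butterfly pattern. We know of no later proof.

As we recall it, the Scatterbrain argument first places $M$ in an auxiliary class of matrices with further parameters, and then analyzes that class over several temperature ranges. It also uses near-orthogonality, Taylor expansion, large eigenvalues of the blocks, and a count of nonnegative scores. We claim no credit for that outline. (This account of their appendix is from memory, and our proofs do not rely on it.) Our contributions are the direct route through (2), the use of the identity (4) below to control every eigenvalue of a block, and Theorem 4.2.

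**The Polynomial Method.** Turning a polynomial into a low-rank matrix by counting monomials is standard. Alman and Song (2023) apply it to attention with bounded entries, using the optimal-degree polynomials of Aggarwal and Alman (2022). Aliakbarpour et al. (2025) combine it with exact treatment of large entries. El Karoui (2010) expands a random kernel matrix off the diagonal and treats the diagonal separately.

**Positivity and Rank.** That the entrywise exponential preserves positive semidefiniteness is a classical consequence of the Schur product theorem (Horn and Johnson, 2013, Section 7.5). Lemma A.2 is a form of the theorem of Eckart and Young (1936), and Lemma A.1 is the usual Johnson–Lindenstrauss union bound. We include both proofs.

## 6 Conclusion

The separation behind Pixelated Butterfly follows from the near-orthonormality of the centers and the noise, together with the symmetry of their signs. Only the block diagonal of the butterfly pattern is used. It would be interesting to find a natural input model in which the larger strides are also needed.

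## Appendix A: Analysis of Flat Block Butterfly + Low-rank

We use two textbook facts.

- **Chi-square tail** (Wainwright, 2019, Example 2.11). If $x\in\mathbb R^d$ is centered Gaussian with covariance $I/d$ and $0<t<1$, then $\Pr\big(\big|\|x\|^2-1\big|\ge t\big)\le2e^{-dt^2/8}$.
- **Schur product theorem** (Horn and Johnson, 2013, Section 7.5). The entrywise product of positive semidefinite matrices is positive semidefinite.

### A.1 Two Lemmas

**Lemma A.1.** *Let $\theta=5\sqrt{\log n/d}=5/s^2$. W.h.p. every entry of the Gram matrix of $c_1,\dots,c_C,g_1,\dots,g_n$ is within $\theta$ of the corresponding entry of the identity.*

*Proof.* Apply the tail bound with $t=\theta$ to each of these vectors, and to $(x\pm y)/\sqrt2$ for each pair $x,y$ of them. There are at most $4n^2$ vectors in all, so the failure probability is at most $8n^{2-25/8}=o(1)$. Finally, $\langle x,y\rangle$ is half the difference of the squared norms of $(x\pm y)/\sqrt2$. ∎

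On this event, if $u$ and $v$ lie in different clusters, then
$$|\beta A_{uv}|\le(1+\Delta)^2\beta\theta\le h.\tag{3}$$

**Lemma A.2.** *Let $H$ be a square matrix with $x^\top Hx\ge\mu\|x\|^2$ for all $x$ in a subspace $V$, where $\mu\ge0$. Then every $R$ satisfies*
$$\|H-R\|_F\ge\mu\sqrt{(\dim V-\operatorname{rank}R)_+}.$$

*Proof.* The space $V\cap\ker R$ has dimension at least $\dim V-\operatorname{rank}R$. Each unit vector $x$ in it has $\|(H-R)x\|=\|Hx\|\ge\mu$. Sum the squares over an orthonormal basis. ∎

### A.2 Proof of Theorem 4.1

In Parts 1 and 2 we work on the event of Lemma A.1, with $n$ large.

**Part 1.** Within clusters, $S+L$ equals $M$. Between clusters, (3) and (2) give
$$|M_{uv}-L_{uv}|\le\sum_{j>k}\frac{h^j}{j!}\le s^{-(k+1)}\sum_{j>k}\frac{(sh)^j}{j!}\le s^{-(k+1)}e^{sh}<\epsilon.$$

Each column of $L$ lists the values at $z_1,\dots,z_n$ of a polynomial of degree at most $k$ in $d$ variables. These polynomials form a space of dimension $\binom{d+k}{k}$. By the binomial theorem, $d=s^4\log n$, and (2),
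$$\operatorname{rank}L\le\binom{d+k}{k}\le s^{5k}(1+s^{-5})^{d+k}\le s^{6k}e^{d/s^5}\le(e^{sh}/\epsilon)^6\,n^{1/s}=n^{o(1)}.$$

**Part 2.** Let $B$ equal $M$ within clusters and $0$ elsewhere. By (3), $\|M-B\|_F\le ne^h=n^{1+o(1)}$. For $u,v$ in cluster $i$,
$$B_{uv}=w_uw_v\exp\big(\beta\Delta^2\langle g_u,g_v\rangle\big),\qquad w_u=\exp\big(\tfrac\beta2\|c_i\|^2+\beta\Delta\langle c_i,g_u\rangle\big).\tag{4}$$
Here $w_u^2\ge\mu:=e^{(1-3\theta)\beta}$, and $\mu=e^\beta n^{-o(1)}\ge n^{1-o(1)}$.

(a) Choose one index from each cluster, and let $V$ be the span of these $C=n/b$ coordinates. The corresponding principal submatrix of $B$ is diagonal, with entries at least $\mu$. Lemma A.2 gives
$$\|B-R\|_F\ge\mu\sqrt{\eta C}\ge n^{3/2-o(1)}.$$

(b) The Gram matrix $G$ of the vectors $g_u$ in one cluster satisfies $G\succeq(1-b\theta)I\succeq I/2$. Every term in the power series of $\exp(\beta\Delta^2G)$ is positive semidefinite, by the Schur product theorem. Keeping only the linear term gives
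$$\exp(\beta\Delta^2G)\succeq\beta\Delta^2G\succeq\Delta^2I.$$
Hence $B\succeq\Delta^2\mu I$ by (4). Lemma A.2 with $V=\mathbb R^n$ gives
$$\|B-R\|_F\ge\Delta^2\mu\sqrt{\eta n}\ge n^{1+\delta-o(1)}.$$

In both cases, $\|M-R\|_F\ge\|B-R\|_F-n^{1+o(1)}\ge n$.

**Part 3.** Let $N$ count the ordered pairs $(u,v)$ in different clusters with $A_{uv}\ge0$. Each such event has probability $1/2$ by symmetry, so $\mathbb EN=n(n-b)/2$. Events involving disjoint sets of clusters are independent, so $\operatorname{Var}N=O(n^3)$. By Chebyshev's inequality, $N\ge n^2/3$ w.h.p. Each counted entry of $M$ is at least $1$, and $R$ vanishes on all but at most $\|R\|_0$ of them. Thus $\|M-R\|_F^2\ge n^2/3-\|R\|_0$. ∎

**Remark A.3.** Lemma A.2 also simplifies the rank bound for flat butterfly matrices in Dao et al. (2022, Theorem 4.4), proved there with a theorem of Alon. Under its hypotheses the matrix is $I+X$ with $\|X\|_F\le\sqrt\epsilon/4$. Taking $H=I$ and $R=I+X$ gives $\operatorname{rank}(I+X)\ge n-\epsilon/16$. The matrix therefore has full rank whenever $\epsilon<16$.

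## Appendix B: Analysis of the Hypotheses

### B.1 Proof of Theorem 4.2

Along those $n$ with $\Delta>n^{-1/5}$, both $\Delta^2e^\beta$ and $t_K$ are at least $n^{3/5-o(1)}$. Both sides of the equivalence then hold, by Theorem 4.1, Part 2(b). We may therefore assume $\Delta\le n^{-1/5}$. We work on the event of Lemma A.1.

**Decomposition.** For $u$ in cluster $i$ and $v$ in cluster $j$, put
$$a_u=e^{\beta\Delta\langle c_i,g_u\rangle}=1+o(1),\qquad P_{uv}=a_ua_ve^{\beta\langle c_i,c_j\rangle}.$$
The Schur product theorem gives $P\succeq0$. On each cluster, every column of $P$ is a multiple of the vector $(a_u)$.

If $i\ne j$, then $|\log(M_{uv}/P_{uv})|\le5\beta\Delta\theta$ and $M_{uv}\le e^h$. Hence $|M_{uv}-P_{uv}|\le n^{-1/5+o(1)}$.

If $i=j$, put $f_i=\beta\Delta^2e^{\beta\|c_i\|^2}$. Since $\beta\Delta^2\to0$, we have uniformly
$$M_{uv}-P_{uv}=a_ua_ve^{\beta\|c_i\|^2}\big(e^{\beta\Delta^2\langle g_u,g_v\rangle}-1\big)=f_i\big(\mathbf 1_{u=v}+o(1)\big).$$

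So the block diagonal part $F$ of $M-P$, with blocks $F_i$, satisfies
$$\|M-P-F\|_F=o(n),\qquad \tfrac12f_iI\preceq F_i\preceq2f_iI.\tag{5}$$

Given $K$, call cluster $i$ *short* if $\|c_i\|^2<1-K/\sqrt d$. Short clusters have $f_i\le t_K$, and the others have $f_i\ge t_K$. By the central limit theorem, the probability of being short tends to $p_K=\Phi(-K/\sqrt2)>0$, where $\Phi$ is the standard normal distribution function. The centers are independent, so the fraction of short clusters tends to $p_K$ in probability.

**Sufficiency.** Given $\eta$, choose $K$ with $p_K<\eta/2$. Let $V$ consist of the vectors that vanish on short clusters. W.h.p. $\dim V\ge(1-\eta/2)n$. On $V$ we have $x^\top(P+F)x\ge\frac12t_K\|x\|^2$. If $\operatorname{rank}R\le(1-\eta)n$, then Lemma A.2 and (5) give
$$\|M-R\|_F\ge\tfrac12t_K\sqrt{\eta n/2}-o(n)=\Omega(n).$$

**Necessity.** Suppose that $t_K=o(\sqrt n)$ along a subsequence, for some $K$. Let $R=P+F'$, where $F'$ is $F$ with the blocks of short clusters set to zero. On each short cluster, every column of $R$ is a multiple of $(a_u)$. This imposes $b-1$ independent linear conditions per short cluster.

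W.h.p. at least $p_Kn/(2b)$ clusters are short. Since $b\ge2$, it follows that $\operatorname{rank}R\le(1-p_K/4)n$. Yet (5) gives $\|M-R\|_F\le2t_K\sqrt n+o(n)=o(n)$ along the subsequence. ∎

### B.2 The Normalization

We show that (S1) would fail if the centers had covariance $I_d/\sqrt d$. Take $b=1$, $\Delta=0$ and $\beta=\log n$. For fixed $n$ and $d\to\infty$, the scores $(A_{uv})_{u<v}$ converge jointly to independent standard normals, by the multivariate central limit theorem. We first work in this limit.

Let $m=\lfloor n^{0.1}\rfloor$ and split the last $n/4$ columns into $m$ nearly equal groups. A standard normal exceeds $\sqrt{\log n}$ with probability $n^{-1/2-o(1)}$. So w.h.p., for each row $u\le m$, the $u$-th group contains a column $v(u)$ with $A_{u,v(u)}>\sqrt{\log n}$. Choose the first such column.

The scores $A_{u',v(u)}$ with $u'\le m$ and $u'\ne u$ are independent of these choices. They are all below $0.9\sqrt{\log n}$, except with probability at most $m^2n^{-0.405}=o(1)$. The existence of columns satisfying all these strict inequalities is an open condition. It therefore also holds w.h.p. for finite $d=d(n)$ growing fast enough.

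The resulting $m\times m$ submatrix $H$ of $M$ has diagonal entries above $T=\exp(\log^{3/2}n)$ and other entries in $(0,T^{0.9})$. Thus $x^\top Hx\ge\frac12T\|x\|^2$ for large $n$.

A flat block butterfly matrix with $n^{1+o(1)}$ parameters has block size at most $n/4$. Whatever its stride, its nonzero blocks join block indices that differ in at most one binary digit. It therefore vanishes where the first quarter of the rows meets the last quarter of the columns, and in particular at the positions of $H$. The low-rank term has rank $n^{o(1)}<m$. By Lemma A.2, the error is at least $T/2$, which exceeds $\epsilon n$. ∎
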